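# Rate of Gaussianisation of belief propagation for the $\ell_2$ minimisation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation for the minimisation of $\|x\|_2$ under the constraint $y=Ax$, where $A$ is an $m\times N$ matrix with i.i.d. symmetric sub-Gaussian entries and $\delta=m/N<1$. We determine how fast the messages become Gaussian when the initial density is not. Each iteration gains a factor of order $N^{-2}$: after $t$ steps the mean distance from a Gaussian is at most $C\big((\mu_6\sqrt\delta+\varepsilon)/N^2\big)^t$, where $\mu_6$ is the sixth moment of the normalised entries. This holds for all $t$ simultaneously, and the constant $\mu_6\sqrt\delta$ is sharp. It follows that belief propagation converges at fixed large $N$, with exact means, and that approximate message passing describes it uniformly in time.

## 1. Introduction

The purpose of this paper is to measure how quickly the belief propagation (BP) iteration forgets the shape of its initial condition. For continuous variables the BP messages are probability densities. On dense graphs one usually keeps only their means and variances, invoking the central limit theorem (CLT). This is the first step in the derivation of the approximate message passing (AMP) equations [6], [4].

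For the $\ell_2$ minimisation problem this step was studied by Genovese and Piana [8]. They start BP from a general density and bound the deviation from a Gaussian by $N^{-1/2+\varepsilon}$ at each fixed time. They also observe that successive steps should bring the messages ever closer to the Gaussian family, although their bound does not improve with time. This suggests a question: *how much is gained at each step, and does the gain continue forever when $N$ is fixed?*

Earlier results for large times mostly take the messages to be Gaussian from the start. Weiss and Freeman [11] showed that Gaussian fixed points have exact means. Montanari, Prabhakar and Tse [10] obtained convergence of Gaussian BP at fixed size for a noisy linear model with random $\pm1$ entries. Criteria based on absolute values, such as walk-summability [9], are unsuited to dense matrices, where convergence is due to cancellations. For non-Gaussian messages, Yates et al. [12] use cumulants to discuss Gaussianisation on sparse graphs with shift-invariant pairwise factors. We know of no sharp rate on dense graphs, and of no result for all times in the setting of [8].

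We show that each step gains a factor of order $N^{-2}$, forever, and we identify the constant. Unlike the AMP equations, this constant depends on the law of the matrix entries.

### 1.1. Set up

Let $\xi$ be a symmetric sub-Gaussian random variable with unit variance, and put $\mu_k=\mathbb E\xi^k$. Let $A_{ai}=\xi_{ai}/\sqrt m$, where the $\xi_{ai}$, $a\in[m]$, $i\in[N]$, are independent copies of $\xi$. We assume that $\delta=m/N$ has a limit in $(0,1)$. The vector $y\in\mathbb R^m$ is deterministic, with $\|y\|_\infty\le1$. The solution of $y=Ax$ of least norm is $x^\star=A^T(AA^T)^{-1}y$.

Fix $\beta>0$. Given independent variables $\zeta_{j\to a}$ with densities $\nu^{(t)}_{j\to a}$, let $\hat\nu^{(t)}_{a\to i}(s)$ be the density of $\sum_{j\ne i}A_{aj}\zeta_{j\to a}$ at the point $y_a-A_{ai}s$. The BP update is

$$\nu^{(t+1)}_{i\to a}(s)\propto e^{-\beta s^2}\prod_{b\neq a}\hat\nu^{(t)}_{b\to i}(s).\tag{1.1}$$

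All the $\nu^{(0)}_{i\to a}$ equal a fixed bounded density $\nu$ with mean zero and finite fourth moment. We denote its variance by $v_0$, and its third and fourth cumulants by $\kappa_0$ and $\tau_0$. As in [8], we define

$$\frac1{v_{t+1}}=2\beta+\frac\delta{v_t},\qquad \Delta_t=\delta\,\frac{v_{t+1}}{v_t}\in(0,1).\tag{1.2}$$

The $v_t$ converge geometrically to $v_\infty=(1-\delta)/2\beta$.

### 1.2. Main result

Let $x^{(t)}_{i\to a}$, $v^{(t)}_{i\to a}$, $\kappa^{(t)}_{i\to a}$, $\tau^{(t)}_{i\to a}$ be the first four cumulants of $\nu^{(t)}_{i\to a}$. Write $\phi_{x,v}$ for the Gaussian density with mean $x$ and variance $v$, and set

$$D_t=\Big(\frac1{mN}\sum_{i,a}\big\|\nu^{(t)}_{i\to a}-\phi_{x^{(t)}_{i\to a},v^{(t)}_{i\to a}}\big\|_{L^1}^2\Big)^{1/2}.$$

The lower bound requires the following non-degeneracy condition:

$$\kappa_0\ne0,\qquad\text{or}\qquad \tau_0\neq0\ \text{ and }\ \liminf\|y\|_2^2/m>0.\tag{1.3}$$

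**Theorem 1.1.** *For every small $\varepsilon>0$ there are $c,C>0$ such that, with probability tending to one as $N\to\infty$, the iteration (1.1) is well defined at all times and the following statements hold.*

*(i) For all $t\ge1$,*
$$N^{2t}D_t\le C\big(\mu_6\sqrt\delta+\varepsilon\big)^t.$$

*(ii) Under (1.3), for all $t\geq1$,*
$$\max\big\{N^{2t}D_t,\ N^{2t+2}D_{t+1}\big\}\ge c\big(\mu_6\sqrt\delta-\varepsilon\big)^t.$$

*(iii) For each fixed $t$, uniformly in $(i,a)$,*
$$N^{2t}\tau^{(t)}_{i\to a}=(\delta\mu_4^2)^t(v_t/v_0)^4\,\tau_0+o(1).$$

*Proof.* Parts (i) and (iii) follow from Proposition 6.1, and part (ii) from Proposition 6.2. ∎

In particular, under (1.3),

$$\limsup_{t\to\infty}D_t^{1/t}=\frac{\mu_6\sqrt\delta+o_{\mathbb P}(1)}{N^2}.$$

The constant does not depend on $\beta$, $y$ or $\nu$. It is $\sqrt\delta$ for Rademacher entries and $15\sqrt\delta$ for Gaussian entries. The slowest mode is the skewness, which the iteration creates even when $\nu$ is even. It oscillates in time, which is why (ii) involves two consecutive steps. For each fixed $t$ the proof bounds $D_t$ itself from below.

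The AMP equations [6] for this problem are

$$Z^{(t)}=y-AX^{(t)}+\frac{\Delta_{t-1}}{\delta}Z^{(t-1)},\qquad X^{(t+1)}=\Delta_t\big(X^{(t)}+A^TZ^{(t)}\big),\tag{1.4}$$

with $X^{(0)}=0$ and $Z^{(0)}=y$.

**Corollary 1.2.** *For every $\varepsilon>0$ the following statements hold with probability tending to one.*

*(i) Uniformly in $t\ge0$ and $a\in[m]$,*
$$\max_i\big|v^{(t)}_{i\to a}-v_t\big|^2+\frac1N\sum_i\big(x^{(t)}_{i\to a}-X^{(t)}_i\big)^2\le\frac{(\log N)^C}{N}.$$

*(ii) There is a Gaussian fixed point $\nu^{(\infty)}$ of (1.1) such that, on every edge,*
$$\limsup_{t\to\infty}\big\|\nu^{(t)}_{i\to a}-\nu^{(\infty)}_{i\to a}\big\|_{L^1}^{1/t}\le\sqrt\delta+\varepsilon .$$
*Its $i$-th marginal, proportional to $e^{-\beta s^2}\prod_b\hat\nu^{(\infty)}_{b\to i}(s)$, has mean exactly $x_i^\star$.*

**Remark 1.3.** The recursion printed in [8, (1.15)] is $X^{(t+1)}=X^{(t)}+\Delta_tA^T(y-AX^{(t)})$, up to a small error. It agrees with (1.4) at the first step. At the second step the two differ by
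$$\frac{1-2\beta v_1}{2\beta v_1+\delta}\,\Delta_0A^Ty,$$
and $2\beta v_1<1$ by (1.2). So that recursion has to be replaced by (1.4). Our proofs use no result of [8].

### 1.3. Overview of the proof

Factor nodes add cumulants, and variable nodes add logarithms of densities. Near a Gaussian, Hermite polynomials translate between these two descriptions, as in the renormalisation of hierarchical models [5]. To first order the $k$-th cumulant is transported with the weights $A_{bi}^kA_{bj}^k$, summed over $b\neq a$ and $j\ne i$.

For $k=4$ this is a sum of about $N^2$ positive terms of size $N^{-4}$. For $k=3$ the terms have size $N^{-3}$ and random signs. Both cumulants therefore gain a factor $N^{-2}$. The respective constants are $\delta\mu_4^2$ and $\sqrt\delta\mu_6$, and the latter is larger because $\mu_4^2\le\mu_6$.

Two difficulties arise when $t$ is unbounded. First, the messages depend on all of $A$, so the cancellations cannot come from independence. We obtain them from a norm in which the non-backtracking operators are bounded and reduce to $2\times2$ blocks, an approximate form of the Ihara–Bass reduction [2]. Second, any additive error, even $e^{-N}$, eventually exceeds $N^{-2t}$. We therefore need a local CLT whose errors, tails included, are all proportional to the current deviation from a Gaussian.

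### 1.4. Outline of the paper

Section 2 treats the non-backtracking operators, and Section 3 the means and variances. Sections 4 and 5 analyse the two halves of one BP step. Section 6 iterates these estimates, and Section 7 proves Corollary 1.2. The appendices contain a moment computation and a Fourier estimate.

### 1.5. Notations

Put $L=\log N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^CY$ for large $N$. Constants and $o(1)$ terms are deterministic. They may depend on $\xi,\nu,\beta,\varepsilon$ and the sequence $\delta$. They are uniform in the indices and, unless $t$ is said to be fixed, in $t$.

An *array* is a family $(u_{i\to a})$ or $(u_{a\to i})$. Its *average* $\bar u$ is the vector obtained by averaging over the target index. Its *oscillation* $\operatorname{osc}u$ is the largest difference between two entries with the same source. A vector is also viewed as an array that does not depend on the target.

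For vectors and arrays, $|\cdot|_2$ is the Euclidean norm divided by $\sqrt N$. For arrays we set

$$\|u\|=|\bar u|_2+|u-\bar u|_2,\qquad\langle u\rangle=\max|u|+\sqrt N\operatorname{osc}u,$$

where $|\bar u|_2$ is the norm of the vector. Products of arrays are entrywise. One has $\|u\|\le2|u|_2$ and

$$|u_{\cdot\to a}|_2\le\|u\|\le\langle u\rangle,\quad\max|u|\le\sqrt N\|u\|,\quad\|pu\|\le C\langle p\rangle\|u\|,\quad\langle pu\rangle\le\langle p\rangle\langle u\rangle.\tag{1.5}$$

For the bound on $\|pu\|$, write $pu=\bar p\bar u+(p-\bar p)\bar u+p(u-\bar u)$.

The Hermite polynomials are $H_k^v=(-1)^k\phi_{0,v}^{(k)}/\phi_{0,v}$, with leading coefficient $v^{-k}$. For functions we use the norm $\|r\|_*=\sup_ue^{2|u|}|r(u)|$.

## 2. Non-backtracking operators

Let $W_{ai}=\xi_{ai}^3/\sqrt{m\mu_6}$. Like $A$, this matrix has i.i.d. symmetric entries with variance $1/m$. The following two properties hold with probability tending to one.

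**(G1)** $\max|\xi_{ai}|\le L$. For $k\in\{2,3,4,6\}$, the average of $\xi_{ai}^k$ over any row or column is $\mu_k+O_\prec(N^{-1/2})$.

**(G2)** For $M\in\{A,W\}$, the spectrum of $\delta MM^T$ lies within $o(1)$ of $[(1-\sqrt\delta)^2,(1+\sqrt\delta)^2]$.

The first follows from truncation and Hoeffding's inequality. The second is the Bai–Yin theorem [1], valid for centred i.i.d. entries with finite fourth moment. We assume both from now on.

For an $m\times N$ matrix $M$ define

$$(\mathcal R_Mu)_{a\to i}=\sum_{j\ne i}M_{aj}u_{j\to a},\qquad(\mathcal C_Mz)_{i\to a}=\sum_{b\ne a}M_{bi}z_{b\to i},\qquad B_M=-\delta\,\mathcal C_M\mathcal R_M.$$

Put $S_a(u)=\sum_jM_{aj}u_{j\to a}$ and $Pu=(\bar u,-S(u))\in\mathbb R^N\oplus\mathbb R^m$. On this space define

$$J(U,Z)=\delta(U+\mathcal C_MZ),\qquad T(U,Z)=(U',\,Z-MU'),\quad\text{where } U'=\delta(U+M^TZ).$$

Let $\mathcal H_-=\ker M\oplus\{0\}$ and let $\mathcal H_+$ be its orthogonal complement. We write $w=w_++w_-$ accordingly.

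**Proposition 2.1.** *Let $M\in\{A,W\}$ and $\varepsilon>0$.*

*(i) The operators $\mathcal R_M,\mathcal C_M,P,J$ are bounded uniformly in $N$, for the norms $\|\cdot\|$ on arrays and $|\cdot|_2$ on vectors. In operator norm,*
$$B_M=JP+O_\prec(N^{-1/2}),\qquad PJ=T+O_\prec(N^{-1/2}).$$

*(ii) $T$ preserves $\mathcal H_\pm$ and equals $\delta$ on $\mathcal H_-$. There is a norm $|\cdot|_\varepsilon$ on $\mathcal H_+$, uniformly equivalent to $|\cdot|_2$, such that*
$$(\sqrt\delta-\varepsilon)|w|_\varepsilon\le|Tw|_\varepsilon\le(\sqrt\delta+\varepsilon)|w|_\varepsilon.$$

*(iii) There is a norm $\|\cdot\|_\varepsilon$, uniformly equivalent to $\|\cdot\|$, such that $\|B_Mu\|_\varepsilon\le(\sqrt\delta+2\varepsilon)\|u\|_\varepsilon$.*

*Proof.* (i) We have $(\mathcal R_Mu)_{a\to i}=S_a(u)-M_{ai}u_{i\to a}$. Split $u=\bar u+(u-\bar u)$. The bound $\|M\|_{\rm op}\le C$ handles the first part, and Cauchy–Schwarz in each row handles the second. This gives $|S(u)|_2\le C\|u\|$. The same splitting shows that the array $M_{ai}u_{i\to a}$ has $|\cdot|_2$-norm at most $C\|u\|$. Hence $\mathcal R_M$ and $P$ are bounded. Exchanging rows and columns, so are $\mathcal C_M$ and $J$.

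Next,
$$\delta^{-1}(B_Mu-JPu)_{i\to a}=\bar u_i\Big(\sum_bM_{bi}^2-1\Big)+\sum_bM_{bi}^2(u_{i\to b}-\bar u_i)-M_{ai}^2u_{i\to a}.$$
By (G1) each term has norm $O_\prec(N^{-1/2})\|u\|$. For the second one, use Cauchy–Schwarz and $\sum_bM_{bi}^4\prec N^{-1}$.

Finally, $J(U,Z)_{i\to a}=U'_i-\delta M_{ai}Z_a$. Its average is $U'-\delta M^TZ/m$, and
$$-S_a(J(U,Z))=-(MU')_a+\delta Z_a\sum_jM_{aj}^2 .$$
Since $\delta\sum_jM_{aj}^2=1+O_\prec(N^{-1/2})$, this gives the estimate on $PJ$.

(ii) The action on $\mathcal H_-$ is immediate. The singular value decomposition of $M$ splits $\mathcal H_+$ into orthogonal invariant planes. On the plane of the singular value $\sigma$, $T$ acts as
$$\begin{pmatrix}\delta&\delta\sigma\\-\delta\sigma&1-\delta\sigma^2\end{pmatrix}.$$
The determinant is $\delta$. By (G2), the trace $1+\delta-\delta\sigma^2$ has modulus at most $2\sqrt\delta+o(1)$. So both eigenvalues have modulus $\sqrt\delta+o(1)$. Put each block in triangular form in a complex orthonormal basis, and rescale one basis vector so that the off-diagonal entry is at most $\varepsilon/2$. The normalised Euclidean norm in these coordinates has the required property.

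(iii) Take $\|u\|_\varepsilon=|(Pu)_+|_\varepsilon+|(Pu)_-|_2+c\|u\|$ with $c$ small. The claim follows from $PB_M=TP+o(1)$ and $\|B_Mu\|\le C|Pu|_2+o(1)\|u\|$. ∎

## 3. Control of the means and the variances

Define
$$z^{(t)}=y-\mathcal R_Ax^{(t)},\qquad V^{(t)}_{b\to i}=\sum_{j\ne i}A_{bj}^2v^{(t)}_{j\to b}.$$
If the messages at time $t$ were Gaussian, the next ones would be Gaussian with parameters

$$\frac1{\check v^{(t+1)}_{i\to a}}=2\beta+\sum_{b\ne a}\frac{A_{bi}^2}{V^{(t)}_{b\to i}},\qquad\check x^{(t+1)}=\check v^{(t+1)}\,\mathcal C_A\big(z^{(t)}/V^{(t)}\big).\tag{3.1}$$

We compare this with the message passing recursion

$$\mathsf z^{(t)}=y-\mathcal R_A\mathsf x^{(t)},\qquad\mathsf x^{(t+1)}=\Delta_t\,\mathcal C_A\mathsf z^{(t)},\qquad\mathsf x^{(0)}=0.\tag{3.2}$$

We need one more property, which we assume from now on and justify in Lemma 3.2.

**(G3)** $\sup_t\big(\|X^{(t)}\|_\infty+\|Z^{(t)}\|_\infty\big)\prec1$.

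**Proposition 3.1.** *Fix $\ell>0$. Suppose that the messages up to time $t$ are defined, and that for all $1\le s\le t$*
$$\max|v^{(s)}-\check v^{(s)}|+\|x^{(s)}-\check x^{(s)}\|\le L^\ell N^{-1/2}.\tag{3.3}$$
*Then*
$$\max|v^{(t)}-v_t|+\langle V^{(t)}-v_t/\delta\rangle+\langle\check v^{(t+1)}-v_{t+1}\rangle\prec N^{-1/2},\tag{3.4}$$
$$\|z^{(t)}-\mathsf z^{(t)}\|+\|\check x^{(t+1)}-\mathsf x^{(t+1)}\|+\max_a|x^{(t)}_{\cdot\to a}-X^{(t)}|_2\prec N^{-1/2},\tag{3.5}$$
$$\|z^{(t)}\|+\|\check x^{(t+1)}\|\le C,\qquad\max|z^{(t)}|+\langle\check x^{(t+1)}\rangle\prec1.\tag{3.6}$$
*The exponents hidden in $\prec$ may depend on $\ell$, except when $t=0$.*

It is convenient to put $w^t=(X^{(t)},Z^{(t)})/v_t$. Then (1.4) becomes
$$w^{t+1}=Tw^t+(0,y)/v_{t+1},\tag{3.7}$$
where $T$ is built from $M=A$.

**Lemma 3.2.** *Property (G3) holds with probability tending to one.*

*Proof.* Write $w^t=\Gamma_t(A)y$. On (G2), equation (3.7) and Proposition 2.1(ii) give $\|\Gamma_t\|_{\rm op}\le C$ and $\|\Gamma_{t+1}-\Gamma_t\|_{\rm op}\le Ce^{-ct}$. So it suffices to consider $t\le N$.

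Let $\Sigma$ be a diagonal matrix of independent uniform signs. Then $\Sigma A$ has the law of $A$, and $\Gamma_t(\Sigma A)y$ equals $\Gamma_t(A)\Sigma y$ up to the signs of the coordinates. Given $A$ satisfying (G2), each coordinate of the latter exceeds $L$ in modulus with probability at most $2e^{-cL^2}$, by Hoeffding's inequality. A union bound concludes the proof. ∎

*Proof of Proposition 3.1.* Let $d_s=\max|1/v^{(s)}-1/v_s|$. The ratio $V^{(s)}_{b\to i}/\sum_{j\ne i}A_{bj}^2$ is a convex combination of entries of $v^{(s)}$, so its reciprocal is within $d_s$ of $1/v_s$. By (G1),
$$\max|1/\check v^{(s+1)}-1/v_{s+1}|\le(\delta+o(1))d_s+O_\prec(N^{-1/2}).$$
With (3.3), induction gives $d_s\prec N^{-1/2}$ for $s\le t$. Changing the target index alters two summands of $V$ or of $1/\check v$, so their oscillations are $O_\prec(N^{-1})$. This proves (3.4) at all times $s\le t$.

By (1.5) and Proposition 2.1(i),
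$$\|\check x^{(s+1)}-\Delta_s\mathcal C_A(y-\mathcal R_Ax^{(s)})\|\prec N^{-1/2}(1+\|x^{(s)}\|).$$
On the other hand,
$$\mathsf x^{(s+1)}/v_{s+1}=\big(B_A\mathsf x^{(s)}+J(0,y)\big)/v_s .$$
By Proposition 2.1(iii), $B_A$ is a contraction in an equivalent norm. Hence $\|\mathsf x^{(s)}\|\le C$. Using (3.3), also $\|x^{(s)}-\mathsf x^{(s)}\|\prec N^{-1/2}$ for $s\le t$, and the same holds for $\check x^{(t+1)}-\mathsf x^{(t+1)}$. This bounds the first two terms of (3.5) and gives the first part of (3.6).

By Proposition 2.1(i), the vectors $(P\mathsf x^{(s)}+(0,y))/v_s$ satisfy (3.7) up to errors $O_\prec(N^{-1/2})$. They start at $w^0$, so they stay within $O_\prec(N^{-1/2})$ of $w^s$. Therefore
$$|y-S(x^{(t)})-Z^{(t)}|_2\prec N^{-1/2},\qquad\big\|\mathsf x^{(s+1)}-\big(X_i^{(s+1)}-\Delta_sA_{ai}Z_a^{(s)}\big)_{i\to a}\big\|\prec N^{-1/2}.$$
Together with (G3) and (1.5), these bounds give the rest of (3.5) and $\max|\check x^{(t+1)}|\prec1$. They also give $\max|z^{(t)}|\prec1$, because $z_{a\to i}=y_a-S_a(x)+A_{ai}x_{i\to a}$. Finally $\operatorname{osc}\mathcal C_A(z/V)\prec N^{-1/2}$, and so $\langle\check x^{(t+1)}\rangle\prec1$. ∎

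## 4. Gaussian approximations I: factor nodes

For a message $\nu^{(t)}_{j\to b}$ with cumulants $x,v,\kappa,\tau$, set
$$r_{j\to b}(u)=\nu^{(t)}_{j\to b}(x+u)-\phi_{0,v}(u),\qquad\tilde r_{j\to b}=r_{j\to b}-\phi_{0,v}\Big(\frac\kappa6H_3^v+\frac\tau{24}H_4^v\Big).$$
The moments of $r$ vanish up to order two, and those of $\tilde r$ up to order four. For $t\ge1$ define
$$\rho_t=\max\|\tilde r\|_*,\qquad E_t=\|\kappa^{(t)}\|+\max|\tau^{(t)}|+N^{1/4}\rho_t,\qquad\gamma_t=N^{-1/2}E_t .$$
For $t=0$ put $E_0=1$ and $\gamma_0=N^{-1}$.

In this section and the next we make the following assumption.

**(H$_t$)** The bounds (3.4)–(3.6) hold and, if $t\ge1$, $E_t\le N^{-1}$.

We drop the index $t$ where possible. In all cases
$$E/N\le\gamma\le\min(E,N^{-1}),\qquad\gamma^2\le N^{-2}E.\tag{4.1}$$
For $t\ge1$, (1.5) also gives
$$\sum_j\|r_{j\to b}\|_*\le CNE,\qquad\max\|r\|_*\le C\sqrt NE\le1.\tag{4.2}$$

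Fix $b\to i$, and abbreviate $z=z_{b\to i}$ and $V=V_{b\to i}$. Write the density of $\sum_{j\ne i}A_{bj}(\zeta_{j\to b}-x_{j\to b})$ as $\phi_{0,V}(1+g)$. Its third and fourth cumulants are
$$K_3=\sum_{j\ne i}A_{bj}^3\kappa_{j\to b},\qquad K_4=\sum_{j\ne i}A_{bj}^4\tau_{j\to b}.$$

**Proposition 4.1.** *Assume (H$_t$).*

*(i) For every fixed $\alpha>0$ and all real $u$, $|g(z+u)|\prec\gamma\,e^{(1+\alpha)u^2/2V}$.*

*(ii) There is a function $h$, analytic on the disc $|u-z|\le2$ and real on the real axis, such that $h\prec\gamma$ and, for real $u$ in the disc,*
$$1+g(u)=e^{h(u)}\big(1+O(N^{-10}E)\big).$$

*(iii) There are numbers $e_b=o(E/N)$, not depending on $i$, such that*
$$h'''(z)=\frac{K_3}{V^3}+\frac{K_4z}{V^4}+e_b+O_\prec(N^{-7/4}E),\qquad h^{(4)}(z)=\frac{K_4}{V^4}+o(E/N).$$
*Moreover $|h^{(k)}(u)|\le CE/N$ for $k=4,5,6$ and $|u-z|\le1$.*

We use an Edgeworth expansion with exponential tilting, as in [7, Ch. XVI]. Let $\theta=z/V$ if $t\ge1$, and $\theta=0$ if $t=0$. In both cases $|z-V\theta|\le1$. For $\eta=\theta+\mathrm i\lambda$ define
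$$q_j(\eta)=e^{-v_{j\to b}A_{bj}^2\eta^2/2}\int e^{A_{bj}\eta u}\,r_{j\to b}(u)\,du,\qquad Q(\eta)=\prod_{j\ne i}\big(1+q_j(\eta)\big).$$
The Laplace transform of $\phi_{0,V}(1+g)$ is then $e^{V\eta^2/2}Q(\eta)$. The next lemma is proved in Appendix B.

**Lemma 4.2.** *Under (H$_t$),* $\displaystyle\int_{|\lambda|>L}e^{-V\lambda^2/2}|Q(\theta+\mathrm i\lambda)-1|\,d\lambda\le N^{-10}E$.

*Proof of Proposition 4.1.* Fourier inversion gives
$$g(u)=\int \mathsf k(u,\lambda)\,(Q(\eta)-1)\,d\lambda,\qquad \mathsf k(u,\lambda)=\sqrt{V/2\pi}\;e^{(V\eta-u)^2/2V}.\tag{4.3}$$
Likewise $\int \mathsf k(u,\lambda)\eta^k\,d\lambda=H_k^V(u)$.

We claim that, for $|\lambda|\le L$, we have $Q-1\prec\gamma$ and
$$Q(\eta)-1=\frac{K_3}6\eta^3+\frac{K_4}{24}\eta^4+\omega_b(\lambda)+O_\prec(N^{-7/4}E),\tag{4.4}$$
where $\omega_b$ does not depend on $i$ and $|\omega_b(\lambda)|\le o(E/N)\lambda^4$. Note that $A_{bj}\eta\prec N^{-1/2}$ in this range. Let $\tilde q_j$ be defined like $q_j$, with $\tilde r$ in place of $r$. Then
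$$q_j=\frac{\kappa_{j\to b}}6(A_{bj}\eta)^3+\frac{\tau_{j\to b}}{24}(A_{bj}\eta)^4+\tilde q_j .$$

*Case $t\ge1$.* The vanishing moments give $|q_j|\le C\|r_{j\to b}\|_*|A_{bj}\eta|^3$ and $|\tilde q_j|\le C\rho|A_{bj}\eta|^5$. By (4.2), $\sum|q_j|\prec\gamma$, so $Q-1=\sum q_j+O_\prec(\gamma^2)$. Also $\sum|\tilde q_j|\prec N^{-3/2}\rho\le N^{-7/4}E$. The claim holds with $\omega_b=0$.

*Case $t=0$.* The finite fourth moment of $\nu$ gives $|\tilde q_j|\le o(1)(A_{bj}\lambda)^4$. Take $\omega_b=\sum_{j=1}^N\tilde q_j$; the extra term $j=i$ is $O_\prec(N^{-2})$. Since $\mu_3=0$, (G1) gives $K_3\prec N^{-1}$. Thus $\sum q_j\prec N^{-1}$ and $\sum|q_j|^2\prec N^{-2}$. Expanding $\log Q$ gives $Q-1=\sum q_j+O_\prec(N^{-2})$, and the claim follows.

For real $u$ we have $|\mathsf k|=\sqrt{V/2\pi}\,e^{(u-V\theta)^2/2V-V\lambda^2/2}$. So (i) follows from the claim, Lemma 4.2 and $|z-V\theta|\le1$.

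Let $g^\circ$ be the integral (4.3) restricted to $|\lambda|\le L$. It is entire, and real on the real axis. On the complex disc $|u-z|\le2$ we have $|\mathsf k|\le Ce^{-V\lambda^2/4}$, hence $g^\circ\prec\gamma$. The function $h=\log(1+g^\circ)$ satisfies (ii), by Lemma 4.2.

Now insert (4.4), and extend the integrals of the polynomial terms to the whole line at a cost $O(Ee^{-cL^2})$. On the disc,
$$h(u)=\frac{K_3}6H_3^V(u)+\frac{K_4}{24}H_4^V(u)+\int_{|\lambda|\le L}\mathsf k(u,\lambda)\,\omega_b(\lambda)\,d\lambda+O_\prec(N^{-7/4}E).$$
The remaining integral is $o(E/N)$ and is present only for $t=0$. In that case $z=y_b$, so the integral depends on $i$ only through $V$. Replacing $V$ by $\bar V_b$ changes it by $O_\prec(N^{-2})$, by (3.4). Let $e_b$ be its third derivative at $y_b$ after this replacement. Cauchy's estimates and $|K_4|\le CE/N$ give (iii). ∎

## 5. Gaussian approximations II: variable nodes

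We now complete one BP step. Let $W_t=\sqrt{\mu_6}\,W-\mu_4\Delta_tA$. Its entries are $(\xi_{ai}^3-\mu_4\Delta_t\xi_{ai})/\sqrt m$.

**Proposition 5.1.** *Assume (H$_t$). Then the messages at time $t+1$ are well defined, and*
$$\max|v^{(t+1)}-\check v^{(t+1)}|+\|x^{(t+1)}-\check x^{(t+1)}\|\prec\sqrt N\gamma_t,\qquad\rho_{t+1}\prec N^{-5/2}E_t.\tag{5.1}$$
*Moreover, let $\tau_*$ be any real number and put $\Omega=\max|\tau^{(t)}-\tau_*|$. Then*
$$\max\Big|N^2\frac{\tau^{(t+1)}}{v_{t+1}^4}-\delta\mu_4^2\frac{\tau_*}{v_t^4}\Big|\le\delta\mu_4^2\frac{\Omega}{v_t^4}+o(E_t),\tag{5.2}$$
$$\Big\|N^2\frac{\kappa^{(t+1)}}{v_{t+1}^3}-\mu_6B_W\frac{\kappa^{(t)}}{v_t^3}+\delta\mu_4\frac{\tau_*}{v_t^4}\,\mathcal C_{W_t}z^{(t)}\Big\|\le C\Omega+o(E_t).\tag{5.3}$$

Fix $i\to a$. By (1.1) and (3.1), $\nu^{(t+1)}_{i\to a}$ is proportional to
$$\psi(s)=\phi_{\check x,\check v}(s)\prod_{b\ne a}\big(1+g_{b\to i}(z_{b\to i}-A_{bi}s)\big).$$
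Introduce the arrays
$$c_k=\sum_{b\ne a}(-A_{bi})^k\,h^{(k)}_{b\to i}(z_{b\to i}),\qquad0\le k\le5.$$
Changing $a$ alters two summands. Proposition 4.1 therefore gives
$$\langle c_k\rangle\prec N^{1-k/2}\gamma,\qquad\langle c_5\rangle\prec N^{-5/2}E,\qquad\operatorname{osc}c_4\prec N^{-3}E.\tag{5.4}$$

We absorb the first three coefficients into the Gaussian and keep the others:
$$\phi_{\check x,\check v}(s)\,e^{c_0+c_1s+c_2s^2/2}=\mathcal Z\,\phi_{\tilde x,\tilde v}(s),\qquad\Pi(s)=\sum_{k=3}^5\frac{c_k}{k!}s^k .$$
Here $1/\tilde v=1/\check v-c_2$ and $\tilde x=\tilde v(\check x/\check v+c_1)=\check x+\check vc_1+O_\prec(\gamma)$. Consequently
$$\log\mathcal Z\prec1,\qquad\langle\tilde v-\check v\rangle+\langle\tilde x-\check x\rangle\prec\sqrt N\gamma\le N^{-1/2}.\tag{5.5}$$

**Lemma 5.2.** *For all real $s$,*
$$\big|\mathcal Z^{-1}\psi(s)-\phi_{\tilde x,\tilde v}(s)(1+\Pi(s))\big|\prec N^{-3}E\,e^{-2|s-\tilde x|}.$$

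*Proof.* We begin with the tails. Let $\Theta=\sum_{b\ne a}A_{bi}^2/V_{b\to i}\le C$, and fix $\alpha>0$ with $\alpha\Theta\le\beta$. We have
$$\phi_{\check x,\check v}(s)\le C\exp\big(-\beta s^2-\Theta s^2/2+s\check x/\check v\big).$$
Expanding the product and using Proposition 4.1(i),
$$\Big|\prod_{b\ne a}(1+g_{b\to i})-1\Big|\le\big((1+L^C\gamma)^m-1\big)\,e^{(1+\alpha)\Theta s^2/2}.$$
Since $\gamma\le\min(E,N^{-1})$, there is $C_0$ such that
$$|\psi(s)-\phi_{\check x,\check v}(s)|\le E\exp\big(L^{C_0}(1+|s|)-\beta s^2/2\big).$$
The same bound holds with $\mathcal Z\phi_{\tilde x,\tilde v}(1+\Pi)$ in place of $\psi$. This follows from (5.4) and the inequality $|e^x(1+\Pi)-1|\le(|x|+|\Pi|)e^{|x|}$. Enlarge $C_0$ so that $|\tilde x|+|\log\mathcal Z|\le L^{C_0}$. The lemma then holds for $|s|\ge L^{C_0+2}$.

For the remaining $s$ we have $|A_{bi}s|\le1$. Taylor's formula and the bound on $h^{(6)}$ give
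$$\sum_{b\ne a}h_{b\to i}(z_{b\to i}-A_{bi}s)=c_0+c_1s+\frac{c_2}2s^2+\Pi(s)+O_\prec(N^{-3}E).$$
By (5.4) and (4.1), $\Pi(s)^2\prec\gamma^2/N\le N^{-3}E$. It remains to exponentiate and to apply Proposition 4.1(ii). ∎

*Proof of Proposition 5.1.* Expand $\Pi(s)=\sum_{k=0}^5d_kH_k^{\tilde v}(s-\tilde x)/k!$. The coefficients are $d_k=\tilde v^k\int\Pi^{(k)}\phi_{\tilde x,\tilde v}$. In particular
$$d_3=\tilde v^3\Big(c_3+c_4\tilde x+\frac{c_5}2(\tilde x^2+\tilde v)\Big),\qquad d_4=\tilde v^4(c_4+c_5\tilde x),\qquad d_5=\tilde v^5c_5 .$$
All the $d_k$ are $O_\prec(N^{-1/2}\gamma)$, so the product of any two is $O_\prec(N^{-3}E)$.

By Lemma 5.2, $\psi$ has positive finite mass, and normalising it removes $d_0$. The terms $d_1$ and $d_2$ are removed by shifting the mean and the variance, because $\partial_x\phi=H_1\phi$ and $\partial_v\phi=H_2\phi/2$. Thus, with $v'=\tilde v+d_2$,
$$\Big\|\nu^{(t+1)}_{i\to a}(\tilde x+d_1+\cdot)-\phi_{0,v'}\Big(1+\sum_{k=3}^5\frac{d_k}{k!}H_k^{v'}\Big)\Big\|_*\prec N^{-3}E.$$
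Taking moments, the first four cumulants of the new message are $\tilde x+d_1$, $v'$, $d_3$ and $d_4$, up to errors $O_\prec(N^{-3}E)$. It follows that $\rho_{t+1}\prec\max|d_5|+N^{-3}E$. With (5.4) and (5.5) this proves (5.1).

*Fourth cumulant.* By Proposition 4.1(iii) and $\sum_bA_{bi}^4\le C/N$,
$$c_4=\sum_{b\ne a}\sum_{j\ne i}\frac{A_{bi}^4A_{bj}^4}{V_{b\to i}^4}\,\tau_{j\to b}+o(N^{-2}E).$$
The weights are non-negative. By (G1) and (3.4), their sum is $(1+o(1))\delta\mu_4^2/(N^2v_t^4)$. Since $\tau^{(t+1)}=\tilde v^4c_4+O_\prec(N^{-5/2}E)$, we obtain (5.2). Using (5.4), we also obtain
$$\big\langle N^2c_4-\delta\mu_4^2\tau_*/v_t^4\big\rangle\le C\Omega+o(E).\tag{5.6}$$

*Third cumulant.* An array with entries $O_\prec(N^{-3}E)$ has norm $O_\prec(N^{-5/2}E)$. Hence (5.4) and $\langle\tilde x\rangle\prec1$ give
$$\|\kappa^{(t+1)}/\tilde v^3-c_3-c_4\tilde x\|\prec N^{-5/2}E.\tag{5.7}$$
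Because $A_{bi}^3=\sqrt{\mu_6}\,W_{bi}/m$,
$$c_3=-\frac{\sqrt{\mu_6}}m\,\mathcal C_W\big(h'''(z)\big),\qquad K_3=\frac{\sqrt{\mu_6}}m\,\mathcal R_W\kappa^{(t)} .$$
Consider the two errors in the formula for $h'''(z)$. The first, $e_b$, does not depend on the target, so its norm is $o(E/N)$. The second has norm $O_\prec(N^{-5/4}E)$. Furthermore, by (G1),
$$\langle mK_4-\mu_4\tau_*/\delta\rangle\le C\Omega+o(E).$$
Using (1.5), (3.4), $\|z\|\le C$ and Proposition 2.1(i), we conclude that
$$\Big\|N^2c_3-\mu_6B_W\frac{\kappa^{(t)}}{v_t^3}+\delta\mu_4\sqrt{\mu_6}\,\frac{\tau_*}{v_t^4}\,\mathcal C_Wz\Big\|\le C\Omega+o(E).$$
By (3.5) and (5.5), $\|\tilde x-\Delta_t\mathcal C_Az\|\prec N^{-1/2}$. So (5.6) gives
$$\Big\|N^2c_4\tilde x-\delta\mu_4^2\Delta_t\frac{\tau_*}{v_t^4}\,\mathcal C_Az\Big\|\le C\Omega+o(E).$$
Insert the last two bounds into (5.7). Replacing $\tilde v$ by $v_{t+1}$, as (3.4) and (5.5) allow, yields (5.3). ∎

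## 6. Iteration of the cumulants

Set $\Lambda=N^2/\mu_6$ and $\vartheta=\delta\mu_4^2/\mu_6$. By Cauchy–Schwarz, $\vartheta\le\delta$. We take $\varepsilon$ so small that $\delta+2\varepsilon<\sqrt\delta-3\varepsilon$. The following two propositions give Theorem 1.1, after renaming $\varepsilon$.

**Proposition 6.1.** *Assume (G1)–(G3) and let $N$ be large. Then the messages are defined at all times, (3.3) holds at all times with one exponent $\ell$, and for all $t\geq1$*
$$D_t\le CE_t\le C'(\sqrt\delta+3\varepsilon)^t\Lambda^{-t}.$$
*For each fixed $t$, uniformly over the edges,*
$$\Lambda^t\tau^{(t)}/v_t^4=\vartheta^t\tau_0/v_0^4+o(1).\tag{6.1}$$

**Proposition 6.2.** *Assume (1.3). With probability tending to one, for all $t\ge1$,*
$$\Lambda^tD_t+\Lambda^{t+1}D_{t+1}\ge c(\sqrt\delta-3\varepsilon)^t.$$

Both proofs use the rescaled quantities
$$u^t=\Lambda^t\frac{\kappa^{(t)}}{v_t^3},\qquad p_t=\Lambda^t\,\frac{\max|\tau^{(t)}|+N^{1/4}\rho_t}{v_t^4}\quad(t\ge1),\qquad p_0=\frac{1+|\tau_0|}{v_0^4}.$$
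Note that $\Lambda^tE_t$ is comparable to $\|u^t\|+p_t$. Under (H$_t$), Proposition 5.1 with $\tau_*=0$ gives
$$p_{t+1}\le(\vartheta+o(1))p_t+o(1)\|u^t\|,\qquad\|u^{t+1}-B_Wu^t\|\le Cp_t+o(1)\|u^t\|.\tag{6.2}$$

### The upper bound

*Proof of Proposition 6.1.* Let $n_t=\|u^t\|_\varepsilon+C_1p_t$, with the norm of Proposition 2.1(iii) for $M=W$. Since $\vartheta<\sqrt\delta$, for $C_1$ large (6.2) implies
$$n_{t+1}\le(\sqrt\delta+3\varepsilon)n_t.\tag{6.3}$$

We prove (H$_t$) by induction. Assumption (H$_0$) holds by Proposition 3.1, whose hypothesis is empty for $t=0$. Then (5.1) gives (3.3) at $s=1$ with some exponent $\ell$, which we now fix.

Suppose that (H$_s$) holds for all $s\le t$, with the exponents determined by $\ell$. By (6.3), $E_{t+1}\le C(\sqrt\delta+3\varepsilon)^{t+1}\Lambda^{-t-1}\le N^{-1}$. For $1\le s\le t$ we have $\sqrt N\gamma_s\le N^{-1}$. So (5.1) gives (3.3) at time $s+1$ with the same $\ell$, once $N$ exceeds a threshold that does not depend on $s$. Proposition 3.1 now gives (H$_{t+1}$).

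On each edge $\|r\|_{L^1}\le C(|\kappa|+|\tau|+\rho_t)$, so $D_t\le CE_t$ by (1.5). Finally, (6.1) follows by induction from (5.2), with $\tau_*=\Lambda^{-t}\vartheta^t(v_t/v_0)^4\tau_0$. ∎

**Remark 6.3.** If $y=0$ and $\nu$ is even, all messages are even and $u^t=0$. Then (6.2) improves the constant in Theorem 1.1(i) to $\delta\mu_4^2$. So a condition such as (1.3) is needed for part (ii).

### The lower bound

We first show that the skewness has the full size at each fixed time.

**Lemma 6.4.** *Assume (1.3). There is $c_*>0$ such that, for each fixed $t\ge1$, $|\bar u^t|_2\ge c_*\delta^{t/2}$ with probability tending to one.*

*Proof.* Apply (5.3) with the same $\tau_*$ as in the last proof, and use (6.1) and (3.5). For fixed $t$ this gives, in the norm $\|\cdot\|$,
$$u^t=\frac{\kappa_0}{v_0^3}B_W^t\mathbf 1-\frac{\delta\mu_4\tau_0}{\mu_6v_0^4}\sum_{s=0}^{t-1}\vartheta^sF_s+o(1),\qquad F_s=B_W^{t-1-s}\,\mathcal C_{W_s}\mathsf z^{(s)}.\tag{6.4}$$
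Expand $\mathsf z^{(s)}$ by (3.2). The averages of these arrays are then linear combinations of the non-backtracking sums of Lemma A.1. The first term involves walks of length $2t$, and the others involve walks of length at most $2t-1$.

Suppose that $\kappa_0\ne0$, and let $G$ be the average of $B_W^t\mathbf 1$. By Lemma A.1, $|G|_2^2=\delta^t+o_{\mathbb P}(1)$, and $G$ is asymptotically orthogonal to every $\bar F_s$. The claim follows.

Suppose now that $\kappa_0=0$, and let $G$ be the average of $B_W^{t-1}\mathcal C_Wy$. Then $|G|_2^2=\delta^{t-1}\|y\|_2^2/m+o_{\mathbb P}(1)$. Only the walks of length $2t-1$ in $\bar F_s$ contribute to the scalar product with $G$. They carry the sign $(-1)^{t-1}$, as do the walks in $G$. Each factor produced by Lemma A.1 is a positive multiple of $\mu_6$, of $\mu_4$, or of
$$\mathbb E\big[\xi^3(\xi^3-\mu_4\Delta_s\xi)\big]=\mu_6-\mu_4^2\Delta_s>0 .$$
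So all the terms of the sum contribute with the same sign. Keeping only $s=0$,
$$\frac1N\,G\cdot\sum_s\vartheta^s\bar F_s\ge\frac{\mu_6-\mu_4^2\Delta_0}{\sqrt{\mu_6}}\,|G|_2^2-o_{\mathbb P}(1).$$
Cauchy–Schwarz concludes the proof. ∎

*Proof of Proposition 6.2.* The functions $\phi_{0,v}H_3^v$ and $\phi_{0,v}H_4^v$ are linearly independent, so $\|r\|_{L^1}\ge c|\kappa|-C\rho_t$ on each edge. Hence
$$\Lambda^tD_t\ge c|\bar u^t|_2-CN^{-1/4}p_t.\tag{6.5}$$
With Lemma 6.4 this settles any fixed range of times. For later times we use an invariant cone.

Take $M=W$ in Section 2 and put $w^t=Pu^t$. By (6.2) and Proposition 2.1(i),
$$|w^{t+1}-Tw^t|_2\le Cp_t+o(1)\|u^t\|,\qquad\|u^{t+1}\|\le C(|w^t|_2+p_t)+o(1)\|u^t\|.\tag{6.6}$$
Let $\mathsf a_t=|w_+^t|_\varepsilon$ and $\mathsf b_t=|w_-^t|_2+c'\|u^t\|$, with $c'$ small. There is $C_2\ge1$ such that
$$\begin{aligned}
\mathsf a_{t+1}&\ge(\sqrt\delta-\varepsilon)\mathsf a_t-C_2p_t-o(1)\mathsf b_t,\\
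\mathsf b_{t+1}&\le(\delta+\varepsilon)\mathsf b_t+C_2(\mathsf a_t+p_t),\\
p_{t+1}&\le(\delta+\varepsilon)p_t+o(1)\mathsf b_t,\\
\mathsf a_t&\le C_2\big(|\bar u^t|_2+|\bar u^{t+1}|_2+p_t\big)+o(1)\mathsf b_t .
\end{aligned}\tag{6.7}$$
The last inequality comes from the $\mathbb R^N$-component of the first bound in (6.6). Indeed, the first component of $T(U,Z)$ is $\delta(U+W^TZ)$, and $|W^TZ|_2\ge c|Z|_2$ by (G2).

Fix $K\ge2C_2/\varepsilon$ and consider the conditions
$$C_2p_t\le\varepsilon\,\mathsf a_t,\qquad\mathsf b_t\le K\mathsf a_t.\tag{6.8}$$
If they hold at time $t$ and $N$ is large, then (6.7) gives
$$\mathsf a_{t+1}\ge(\sqrt\delta-3\varepsilon)\mathsf a_t,\qquad\mathsf b_{t+1}\le(\delta+2\varepsilon)K\mathsf a_t,\qquad C_2p_{t+1}\le(\delta+2\varepsilon)\varepsilon\,\mathsf a_t.$$
So they also hold at time $t+1$.

It remains to enter this cone. For fixed $t$, (6.2) and (6.6) give
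$$p_t\le C\delta^t+o(1),\qquad|w_-^t|_2\le C(t+1)\delta^t+o(1),$$
with $C$ independent of $t$. On the other hand, $|w^t|_2\ge c_*\delta^{t/2}$ by Lemma 6.4. Choose a large fixed $t_1$, and then $K$ large depending on $t_1$. With probability tending to one, (6.8) holds at time $t_1$ and $\mathsf a_{t_1}\ge c\delta^{t_1/2}$.

Therefore $\mathsf a_t\ge c(\sqrt\delta-3\varepsilon)^t$ for all $t\ge t_1$. For these $t$, the last line of (6.7) gives $|\bar u^t|_2+|\bar u^{t+1}|_2\ge c\,\mathsf a_t$, while $p_t+p_{t+1}\le C\mathsf a_t$. We conclude by (6.5). ∎

## 7. Analysis of the limit $t\to\infty$

*Proof of Corollary 1.2.* Part (i) follows from Propositions 6.1 and 3.1.

For part (ii) fix a large $N$. By Propositions 6.1 and 5.1, the $L^1$ distance of each message from its Gaussian is $O_N((C/N^2)^t)$, and so are the errors in the updates (3.1). It is therefore enough to study the means and the variances.

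For large $t$, the array $1/v^{(t)}$ lies in a cube of side $O_\prec(N^{-1/2})$ centred at $1/v_\infty$. On this cube the map $1/v\mapsto1/\check v$ has the non-negative partial derivatives $A_{bi}^2A_{bj}^2v_{j\to b}^2/V_{b\to i}^2$. Their row sums are $\delta+o(1)$. So the increments of $v^{(t)}$ are $O_N((\delta+\varepsilon)^t)$.

The map $x^{(t)}\mapsto\check x^{(t+1)}$ is affine, and its coefficients converge at that rate. Its linear part is $(v_{t+1}/v_t)B_A+o(1)$. By Proposition 2.1(iii), the increments of $x^{(t)}$ are $O_N((\sqrt\delta+3\varepsilon)^t)$. The limits form a fixed point of (3.1), that is, a Gaussian fixed point of (1.1).

Exactness of the means is the phenomenon found in [11]. We check it for hard constraints. At the fixed point put
$$\lambda_a=\frac{y_a-\sum_jA_{aj}x_{j\to a}}{\sum_jA_{aj}^2v_{j\to a}}.$$
For every $a$, the $i$-th marginal is proportional to $\nu_{i\to a}\hat\nu_{a\to i}$. This is the law of $\zeta_{i\to a}$ given $\sum_jA_{aj}\zeta_{j\to a}=y_a$. Its mean is thus $x_i=x_{i\to a}+v_{i\to a}A_{ai}\lambda_a$, and $Ax=y$.

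The logarithmic derivative of the marginal vanishes at $x_i$, so $(\log\hat\nu_{a\to i})'(x_i)=A_{ai}\lambda_a$. The same fact, applied to the product $e^{-\beta s^2}\prod_a\hat\nu_{a\to i}$, gives $2\beta x=A^T\lambda$. Hence $x=x^\star$. ∎

## Appendix A. Orthogonality of non-backtracking sums

The computation below is a standard use of the moment method; compare [3]. Let $k\geq1$ be fixed, and let $f=(f_1,\dots,f_k)$ be odd polynomials with bounded degrees and coefficients. Let $\alpha$ be a deterministic vector with $\|\alpha\|_\infty\le1$, indexed by $[m]$ if $k$ is odd and by $[N]$ if $k$ is even. Define
$$\Psi_i(f,\alpha)=m^{-k/2}\sum_\omega\alpha_{\omega_k}\prod_{l=1}^kf_l\big(\xi_{\{\omega_{l-1},\omega_l\}}\big).$$
The sum is over the non-backtracking walks $i=\omega_0,\omega_1,\dots,\omega_k$ in the complete bipartite graph. We write $\operatorname{Av}$ for the average of the coordinates of a vector.

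**Lemma A.1.** *For two such families, of lengths $k$ and $k'$,*
$$\frac1N\sum_i\Psi_i(f,\alpha)\Psi_i(f',\alpha')=\mathbf 1_{\{k=k'\}}\,\delta^{-\lfloor k/2\rfloor}\operatorname{Av}(\alpha\alpha')\prod_l\mathbb E\big[f_l(\xi)f_l'(\xi)\big]+o_{\mathbb P}(1).$$

*Proof.* Put $n=k+k'$. A pair of walks contributes to the expectation only if it uses each of its edges at least twice. The union of the two walks is then connected and has at most $n/2$ edges. The weight of the pair is $O(N^{-1-n/2})$. So only unions with $n/2+1$ vertices survive in the limit, and these are trees in which every edge is used exactly twice. A non-backtracking walk in a tree is a simple path, hence the two walks coincide. Counting simple paths gives the stated value.

Two pairs of walks contribute to the variance only if they share an edge and together use each edge at least twice. Their union is then connected and has at most $n+1$ vertices. The weight is $O(N^{-2-n})$, so the variance is $O(N^{-1})$. ∎

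## Appendix B. Proof of Lemma 4.2

Let a random variable $\zeta$ have density and variance bounded by $C$. Its characteristic function $\chi$ satisfies the classical bounds
$$|\chi(\lambda)|\le e^{-c\min(\lambda^2,1)},\qquad\int|\chi|^2\le C'.\tag{B.1}$$
The second follows from Plancherel's identity. For the first, write $1-|\chi(\lambda)|^2=\mathbb E[1-\cos\lambda(\zeta-\zeta')]$, with $\zeta'$ an independent copy of $\zeta$. The difference $\zeta-\zeta'$ has a bounded density and lies in a fixed interval with probability at least $3/4$. The part of that interval where $1-\cos\lambda u<c\min(\lambda^2,1)$ has small measure when $c$ is small, uniformly in $\lambda$.

Now put
$$\chi_j=e^{-v_{j\to b}A_{bj}^2\theta^2/2}\;\mathbb E\,e^{A_{bj}\eta(\zeta_{j\to b}-x_{j\to b})},$$
where the expectation is over $\zeta_{j\to b}$. Let $\chi_j^\circ$ be the same expression for a Gaussian with the same mean and variance. Then
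$$e^{-V\lambda^2/2}|Q(\eta)-1|=\Big|\prod_{j\ne i}\chi_j-\prod_{j\ne i}\chi_j^\circ\Big|.$$

Each $\chi_j$ equals $1+q_j(\theta)$ times the characteristic function of a tilted density, evaluated at $A_{bj}\lambda$. The tilted densities satisfy (B.1): by (4.2) if $t\ge1$, and by the assumptions on $\nu$ if $t=0$. The Gaussian factors satisfy it too. Any product of the prefactors $1+q_j(\theta)$ is at most $2$, since $\sum_j|q_j(\theta)|=o(1)$. Moreover
$$\sum_j\sup_\lambda|\chi_j-\chi_j^\circ|\le CNE.$$
This follows from (4.2) if $t\ge1$, and is trivial if $t=0$.

Telescope the difference of the two products. Each term contains one difference $\chi_j-\chi_j^\circ$ and $N-2$ other factors. By (G1) we can single out two of these factors with $|A_{bl}|\ge cN^{-1/2}$. By Cauchy–Schwarz and (B.1), the integral of their product over $\lambda$ is at most $C\sqrt N$.

For $|\lambda|>L$ we have $\min(A_{bl}^2\lambda^2,1)\ge A_{bl}^2L^2$. So the product of the remaining factors is at most $Ce^{-cL^2}$. The integral in the lemma is therefore at most $CN^{3/2}e^{-cL^2}E\le N^{-10}E$. ∎
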